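\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,stmaryrd,mathpartir,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lang}{\ensuremath{\mathrm{CIC}\widehat{\ast}}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\fn}[1]{\mathrm{#1}}
\newcommand{\rn}[1]{\textnormal{\textsc{#1}}}
\newcommand{\RecCheck}{\rn{RecCheck}}
\newcommand{\RecCheckLoop}{\rn{RecCheckLoop}}
\newcommand{\SV}{\fn{SV}}
\newcommand{\WF}{\fn{WF}}
\newcommand{\Nat}{\kw{Nat}}
\newcommand{\Conat}{\kw{Conat}}
\newcommand{\Bool}{\kw{Bool}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\gives}{\rightsquigarrow}
\newcommand{\df}{\coloneqq}

\title{Why Is Size Inference Sound?\\ A Short Proof for a Corrected Algorithm for \lang}
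\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sized types let a type checker recognize terminating and productive definitions, and size inference spares the programmer from writing the sizes. Chan, Li and Bowman gave an inference algorithm for \lang, a sized core calculus for Coq. Its soundness theorem comes with a partial proof, whose central step is referred to earlier work. How short can a complete proof be?

As printed, the theorem is false, and we give counterexamples. After five local corrections to the algorithm, we prove soundness for every construct of the language, including definitions and mutual (co)fixpoints. The proof is self-contained, and its core is one substitution defined by three cases.

Our theorem assumes a global environment without free size variables and uses one recursion variable per mutual block. It takes the conversion rule as the original proof uses it, without the premise that the target type has a sort. With that premise, soundness fails even for the corrected algorithm. We recover it when the type being checked against, and the types computed at applications and case expressions, have sorts.
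\end{abstract}

\section{Introduction}\label{sec:intro}

A proof assistant has to reject definitions that loop, since a looping term can inhabit any proposition. Sized types~\cite{hps} make this test part of type checking. The type $\Nat^s$ holds the numbers built from at most $s$ constructors, and the body of a recursive function on $\Nat^{\upsilon+1}$ may call that function only on $\Nat^\upsilon$. Consider these definitions.
\begin{verbatim}
Fixpoint half n := match n with S (S p) => S (half p) | _ => O end.
Fixpoint bits n := match n with S p => S (bits (half p)) | O => O end.
\end{verbatim}
The argument \texttt{half p} is not a subterm of \texttt{n}. But \texttt{half} has type $\Nat^\upsilon\to\Nat^\upsilon$, and that is enough to accept \texttt{bits}.

Nobody wrote $\upsilon$ in this code, so an algorithm has to supply it. Chan, Li and Bowman~\cite{clb} give such an algorithm for \lang, a sized Calculus of (Co)Inductive Constructions (CIC) with cumulativity, definitions and mutual (co)fixpoints. From an unannotated term it produces an annotated term $e$, a type $t$ and a set of inequalities between sizes. Their main theorem is soundness: under every solution of the inequalities, $e$ has type $t$. The proof goes through a six-part theorem about the termination test \RecCheck, whose hardest part is referred to Barthe, Gr\'egoire and Pastawski~\cite{fhat}. It also uses lemmas on positivity and freshness, and it leaves cofixpoints to analogy.

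\paragraph*{} So why is size inference sound, and how little is needed to see it?

\noindent We cannot prove the statement of~\cite{clb} verbatim, because it is false (Appendix~\ref{sec:counter}). We make five corrections to the algorithm, each in answer to a counterexample, and we type each mutual block with a single recursion variable. We then prove the following.
\begin{itemize}
\item Checking and inference are sound over every global environment without free size variables (Theorem~\ref{thm:main}), and every program the algorithm outputs is well formed (Theorem~\ref{thm:wf}). In both theorems, conversion does not ask that its target have a sort. The proof in~\cite{clb} never establishes that premise either.
\item With the sort premise restored, the same results hold when the type being checked against has a sort, and so do the types computed at applications and case expressions (Corollary~\ref{cor:sorted}). This result is conditional, and for terms some such condition is necessary.
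\end{itemize}
The proofs use no result of~\cite{clb} or~\cite{fhat}. They need neither confluence nor subject reduction nor normalization.

\paragraph*{} Section~\ref{sec:overview} explains the idea and lists the corrections. Section~\ref{sec:typing} recalls the calculus, and Section~\ref{sec:algorithm} gives the algorithm and states the results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\section{Overview}\label{sec:overview}

\subsection{Comparison with the Original Proof}

Most rules of the algorithm become typing rules as soon as a solution $\rho$ is applied to them. (Co)fixpoints are the exception. The solution $\rho$ describes how a fixpoint is \emph{used}, and may give its argument the size $\infty$, whereas the body must be typed at a fresh variable $\upsilon$. So a second solution $\theta$ is needed, based on $\upsilon$ at the recursive positions and equal to $\rho$ on the environment and the term. This plan comes from~\cite{fhat,clb}.

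The construction in~\cite{clb} assigns shortest-path offsets from $\upsilon$ throughout an upward closure in the constraint graph. We need offsets only on the set $D$ of variables \emph{below} a recursive position, where we use the least numerical solution. Every other variable above $D$ goes to $\infty$, and the remaining ones keep their value under $\rho$. An inequality that crosses between these three regions has $\infty$ on its right, so there is nothing to check for it. The same definition serves a whole mutual block, of either kind. Table~\ref{tab:compare} summarizes the effect on the proof.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ingredient} & \textbf{In \cite{clb}} & \textbf{Here}\\
\hline
$\theta$ solves the constraints & referred to \cite{fhat} & three short cases\\
Soundness and completeness of positivity & two inductions & not needed\\
Definitions & freshness and commutation & binders and stability\\
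Stability of typing & used without proof & one induction\\
Cofixpoints & by analogy & proved with fixpoints\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs}\label{tab:compare}
\end{table}

\subsection{Corrections}\label{sec:corrections}

We change the algorithm in five places.
\begin{enumerate}[label=(A\arabic*)]
\item The types of global assumptions are annotated with $\infty$, as they were in~\cite{cb}.
\item Edges leaving a negative cycle are not discarded, so whatever lies above the cycle becomes $\infty$.
\item A position variable that turns out not to be size preserving is constrained to be $\infty$. The prose of~\cite{clb} suggests this, but its pseudocode omits it.
\item In a mutual block, the variables that must be independent of the recursion are collected from all components.
\item The size-preserving arguments of a cofixpoint are tied to its result by equalities.
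\end{enumerate}
We change the typing rules in two.
\begin{enumerate}[label=(T\arabic*)]
\item Conversion has no sort premise, except in Corollary~\ref{cor:sorted}.
\item The components of a mutual block share one recursion variable. This is a special case of the printed rule.
\end{enumerate}
We also fix three readings of the text. We identify $\infty+1$ with $\infty$. The body of a fixpoint is checked against its whole shifted type, recursive argument included. Finally, a local definition binds the size variables over which it is generalized, and substitutions act on its other variables, as they do in the proof in~\cite{clb}.

\section{\lang}\label{sec:typing}

\subsection{Syntax}

A \emph{size} is $\infty$ or $\upsilon+n$, with $\upsilon$ a size variable and $n\in\mathbb N$. We write $s\sub s'$ when $s'=\infty$ or $s'=s+n$ for some $n$. This is a partial order, and $s\sub s'$ holds exactly when $s+1\sub s'+1$. The terms are
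\begin{align*}
e,t,u,P ::={}& x\mid x^\sigma\mid U\mid I^s\mid c\mid \Pi x{:}t.\,u\mid\lambda x{:}t^\circ.\,e\mid e\,e
 \mid\kw{let}_A\ x:t^\circ\df e\ \kw{in}\ e\\
 \mid{}&\kw{case}_{P^\circ}\,e\ \kw{of}\ \langle\overline{c_j\Rightarrow e_j}\rangle
 \mid\kw{(co)fix}_m\langle\overline{f_k:t_k^*\df e_k}\rangle .
\end{align*}
Here $U$ is a universe, and $I$ and $c$ are (co)inductive types and constructors from a fixed signature, which contains no size variables. Each component of a fixpoint also carries the index $n_k$ of its recursive argument. A \emph{bare} term $t^\circ$ has no size annotations, and a \emph{position} term $t^*$ has only stars. The erasure $|t|$ removes all annotations. The erasure $|t|^\upsilon$ turns each $I^{\upsilon+n}$ into $I^*$ and removes the other annotations.

A global environment $\Gamma_G$ and a local environment $\Gamma$ are lists of assumptions $(x:t)$ and definitions $(x:t\df e)_A$ with distinct names. A definition binds the set $A$ of size variables in $t$ and $e$, and a global definition binds all of its size variables. A use $x^\sigma$ supplies a substitution $\sigma$ with domain $A$, and substituting $e$ for $x$ replaces $x^\sigma$ by $\sigma e$. Bound variables may be renamed, and terms substituted into bare or position annotations are erased. We write $\SV$ for free size variables and call $\Gamma_G$ \emph{closed} if it has none. We usually leave $\Gamma_G$ implicit.

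A \emph{size substitution} $\rho$ maps size variables to sizes and moves only finitely many. It acts on terms and environments without capture, with $\rho(x^\sigma)=x^{\rho\cdot\sigma}$, where $\rho\cdot\sigma$ sends $\alpha\in A$ to $\rho(\sigma\alpha)$. When $A$ is chosen fresh for $\rho$,
\begin{equation}\label{eq:inst}
\rho(\sigma e)=(\rho\cdot\sigma)(\rho e).
\end{equation}

\subsection{Reduction, Subtyping and Positivity}

Reduction $\rhd$ is that of CIC. It contracts applications of functions, let expressions, case expressions on constructors, fixpoints applied to constructors, and cofixpoints under a case. A definition unfolds by $x^\sigma\rhd\sigma e$. Convertibility $\approx$ is generated by reduction, congruence and $\eta$. No reduction rule inspects a size.

Subtyping $\le$ is the least transitive relation that contains $\approx$ and $\kw{Prop}\le\kw{Set}\le\kw{Type}_1\le\cdots$ and is closed under
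\begin{mathpar}
\inferrule{t\approx t'\\ u\le u'}{\Pi x{:}t.\,u\le\Pi x{:}t'.\,u'}\and
\inferrule{t\le t'\\ a\approx a'}{t\,a\le t'\,a'}\and
\inferrule{I\text{ inductive}\\ s\sub s'}{I^s\le I^{s'}}\and
\inferrule{I\text{ coinductive}\\ s'\sub s}{I^s\le I^{s'}}
\end{mathpar}

A variable $\upsilon$ is \emph{positive} in every term in which it does not occur. It is positive in $I^s\,\overline a$ if $I$ is inductive and $\upsilon\notin\SV(\overline a)$, and in $\Pi x{:}t.\,u$ if $\upsilon\notin\SV(t)$ and it is positive in $u$. Positivity is closed under $\approx$. \emph{Negativity} is defined in the same way with $I$ coinductive.

\subsection{Typing and Well-Formedness}

The empty environment is well formed. A well-formed environment may be extended by $(x:t)$ if $t:U$ holds in it for some $U$, that is, if $t$ \emph{has a sort}. It may be extended by $(x:t\df e)_A$ if $e:t$ holds in it and no variable of $A$ is free in it. Global declarations are typed with $\Gamma$ empty.

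\begin{figure}[t]
\small
\begin{mathpar}
\inferrule[assum]{\WF(\Gamma)\\ (x:t)\text{ declared}}{\Gamma\vdash x:t}\and
\inferrule[def]{\WF(\Gamma)\\ (x:t\df e)_A\text{ declared}\\\\ \sigma e:\sigma t\text{ in the environment preceding }x}{\Gamma\vdash x^\sigma:\sigma t}\and
\inferrule[univ]{\WF(\Gamma)\\ (U,U')\in\fn{Axioms}}{\Gamma\vdash U:U'}\and
\inferrule[ind]{\WF(\Gamma)}{\Gamma\vdash I^s:\fn{indType}(I)}\and
\inferrule[constr]{\WF(\Gamma)}{\Gamma\vdash c:\fn{constrType}(c,s)}\and
\inferrule[conv]{\Gamma\vdash e:t\\ \Gamma\vdash t\le u}{\Gamma\vdash e:u}\and
\inferrule[pi]{\Gamma\vdash t:U_1\\ \Gamma(x:t)\vdash u:U_2\\\\ (U_1,U_2,U_3)\in\fn{Rules}}{\Gamma\vdash\Pi x{:}t.\,u:U_3}\and
\inferrule[lam]{\Gamma\vdash t:U\\ \Gamma(x:t)\vdash e:u}{\Gamma\vdash\lambda x{:}|t|.\,e:\Pi x{:}t.\,u}\and
\inferrule[app]{\Gamma\vdash e_1:\Pi x{:}t.\,u\\ \Gamma\vdash e_2:t}{\Gamma\vdash e_1\,e_2:u[x\df e_2]}\and
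\inferrule[let]{\Gamma\vdash e_1:t\\ A\cap\SV(\Gamma)=\emptyset\\ \Gamma(x:t\df e_1)_A\vdash e_2:u}{\Gamma\vdash\kw{let}_A\ x:|t|\df e_1\ \kw{in}\ e_2:u[x\df e_1]}\and
\inferrule[case]{\Gamma\vdash e:I^{s+1}\,\overline p\,\overline a\\ I\text{ may be eliminated into }U\\\\ \Gamma\vdash P:\fn{motiveType}(\overline p,U,I^{s+1})\\ \Gamma\vdash e_j:\fn{branchType}(\overline p,c_j,s,P)}{\Gamma\vdash\kw{case}_{|P|}\,e\ \kw{of}\ \langle\overline{c_j\Rightarrow e_j}\rangle:P\,\overline a\,e}\and
\inferrule[(co)fix]{t_k\text{ admissible for }\upsilon\\ \upsilon\notin\SV(\Gamma,e_k)\\\\ \Gamma\vdash t_k:U_k\\ \Gamma\overline{(f:t)}\vdash e_k:t_k[\upsilon\df\upsilon+1]}{\Gamma\vdash\kw{(co)fix}_m\langle\overline{f_k:|t_k|^\upsilon\df e_k}\rangle:t_m[\upsilon\df s]}
\end{mathpar}
\caption{Typing rules. Premises mentioning $j$ or $k$ are required for every $j$ or $k$.}\label{fig:typing}
\end{figure}

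Figure~\ref{fig:typing} gives the typing rules. The sets Axioms and Rules and the allowed eliminations are those of CIC, and do not involve sizes. The four metafunctions give the usual types of (co)inductive types, constructors, motives and branches, with size $s$ on the recursive arguments of a constructor and $s+1$ on its result. We use only that they substitute their arguments into templates from the signature, and therefore commute with size substitution.

The type $t_k$ is \emph{admissible} for $\upsilon$ under the following conditions.
\begin{itemize}
\item For a fixpoint, $t_k\approx\Pi\Delta.\,\Pi x{:}I^\upsilon\,\overline a.\,u$, where $I$ is inductive, the telescope $\Delta$ has length $n_k-1$, $\upsilon\notin\SV(\Delta,\overline a)$, and $\upsilon$ is positive in $u$.
\item For a cofixpoint, $t_k\approx\Pi\Delta.\,I^\upsilon\,\overline a$, where $I$ is coinductive, $\upsilon\notin\SV(\overline a)$, and $\upsilon$ is negative in each type of $\Delta$.
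\end{itemize}
Every rule has a well-formedness or typing premise in the environment of its conclusion. Hence typing implies well-formedness, and every prefix of a well-formed environment is well formed.

\section{Size Inference}\label{sec:algorithm}

\subsection{Preliminaries}

A \emph{constraint set} $C$ is a finite set of formal inequalities $s\sub s'$, where an equality stands for two inequalities. A substitution \emph{solves} $C$, written $\rho\vDash C$, if $\rho s\sub\rho s'$ holds for each of them.

We also read $C$ as a graph. A constraint $\alpha+m\sub\beta+n$ is an edge from $\alpha$ to $\beta$ of weight $n-m$. A constraint $\infty\sub\beta+n$ is an edge from a special vertex $\infty$ to $\beta$, and $s\sub\infty$ gives no edge. For a set $V$ of variables, $\bigsqcup V$ is the set of variables reachable from $V$, and $\bigsqcap V$ is the set of variables from which $V$ is reachable. Walks may be empty.

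\begin{definition}[Height]
The \emph{height} $h_C(\beta)\in\mathbb N\cup\{\infty\}$ is $\infty$ if $\beta$ is reachable from the vertex $\infty$. Otherwise it is the supremum of $-w$ over the weights $w$ of all walks ending at $\beta$.
\end{definition}

Algorithmic subtyping $\Gamma\vdash t\preceq u\gives C$ builds a derivation of $t\le u$, except that it records in $C$ each required inequality or equality between sizes instead of testing it. Let expressions are reduced before they are compared. The search strategy does not matter here.

\subsection{Inference Algorithm}

Inference $C,\Gamma\vdash e^\circ\gives C',e\Rightarrow t$ and checking $C,\Gamma\vdash e^\circ\Leftarrow t\gives C',e$ have their inputs to the left of $\gives$. We write $\Rightarrow^*$ when the inferred type is then reduced to weak head normal form. Atoms produce no constraints:
\begin{center}
\begin{tabular}{llll}
Input & Output & Type & \\ \hline
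$x$ & $x$ & $t$ & for an assumption $(x:t)$\\
$x$ & $x^\sigma$ & $\sigma t$ & for $(x:t\df e)_A$, where $\sigma$ maps $A$ to fresh variables\\
$U$ & $U$ & $U'$ & for $(U,U')\in\fn{Axioms}$\\
$I$ or $I^*$ & $I^\alpha$ & $\fn{indType}(I)$ & with $\alpha$ fresh\\
$c$ & $c$ & $\fn{constrType}(c,\alpha)$ & with $\alpha$ fresh
\end{tabular}
\end{center}
Figure~\ref{fig:algorithm} has the other rules. The function $\fn{rules}$ consults Rules, possibly after raising its arguments by cumulativity. In \rn{a-case}, $U$ is read off the type inferred for $P$, and $C_0$ is $\{s\sub\alpha+1\}$ if $I$ is inductive and $\{\alpha+1\sub s\}$ otherwise. Rule \rn{a-let} records the set $A$ once, where~\cite{clb} recomputes it at each use of $x$.

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule[a-check]{C,\Gamma\vdash e^\circ\gives C_1,e\Rightarrow t\\\\ \Gamma\vdash t\preceq u\gives C_2}{C,\Gamma\vdash e^\circ\Leftarrow u\gives C_1\cup C_2,e}\and
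\inferrule[a-app]{C,\Gamma\vdash e_1^\circ\gives C_1,e_1\Rightarrow^*\Pi x{:}t.\,u\\\\ C,\Gamma\vdash e_2^\circ\Leftarrow t\gives C_2,e_2}{C,\Gamma\vdash e_1^\circ\,e_2^\circ\gives C_1\cup C_2,e_1\,e_2\Rightarrow u[x\df e_2]}\and
\inferrule[a-prod]{C,\Gamma\vdash t^\circ\gives C_1,t\Rightarrow^*U_1\\ C\cup C_1,\Gamma(x:t)\vdash u^\circ\gives C_2,u\Rightarrow^*U_2}{C,\Gamma\vdash\Pi x{:}t^\circ.\,u^\circ\gives C_1\cup C_2,\Pi x{:}t.\,u\Rightarrow\fn{rules}(U_1,U_2)}\and
\inferrule[a-abs]{C,\Gamma\vdash t^\circ\gives C_1,t\Rightarrow^*U\\ C\cup C_1,\Gamma(x:t)\vdash e^\circ\gives C_2,e\Rightarrow u}{C,\Gamma\vdash\lambda x{:}t^\circ.\,e^\circ\gives C_1\cup C_2,\lambda x{:}|t|.\,e\Rightarrow\Pi x{:}t.\,u}\and
\inferrule[a-let]{C,\Gamma\vdash t^\circ\gives C_1,t\Rightarrow^*U\\ C,\Gamma\vdash e_1^\circ\Leftarrow t\gives C_2,e_1\\\\ A=\SV(e_1,t)\setminus\SV(C\cup C_1\cup C_2)\\ C\cup C_1\cup C_2,\Gamma(x:t\df e_1)_A\vdash e_2^\circ\gives C_3,e_2\Rightarrow u}{C,\Gamma\vdash\kw{let}\ x:t^\circ\df e_1^\circ\ \kw{in}\ e_2^\circ\gives C_1\cup C_2\cup C_3,\kw{let}_A\ x:|t|\df e_1\ \kw{in}\ e_2\Rightarrow u[x\df e_1]}\and
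\inferrule[a-case]{C,\Gamma\vdash e^\circ\gives C_1,e\Rightarrow^*I^s\,\overline p\,\overline a\\ \alpha\text{ fresh}\\ I\text{ may be eliminated into }U\\\\ C,\Gamma\vdash P^\circ\Leftarrow\fn{motiveType}(\overline p,U,I^{\alpha+1})\gives C_2,P\\\\ C,\Gamma\vdash e_j^\circ\Leftarrow\fn{branchType}(\overline p,c_j,\alpha,P)\gives C_{3j},e_j\\ C'=C_0\cup C_1\cup C_2\cup\textstyle\bigcup_jC_{3j}}{C,\Gamma\vdash\kw{case}_{P^\circ}\,e^\circ\ \kw{of}\ \langle\overline{c_j\Rightarrow e_j^\circ}\rangle\gives C',\kw{case}_{|P|}\,e\ \kw{of}\ \langle\overline{c_j\Rightarrow e_j}\rangle\Rightarrow P\,\overline a\,e}\and
\inferrule[a-(co)fix]{C,\Gamma\vdash\fn{stars}(t_k^\circ)\gives C_{1k},t_k\Rightarrow^*U_k\\ C_1=C\cup\textstyle\bigcup_kC_{1k}\\\\ C_1,\Gamma\overline{(f:t)}\vdash e_k^\circ\Leftarrow\fn{shift}(t_k)\gives C_{2k},e_k\\ C'=\RecCheckLoop(C_1\cup\textstyle\bigcup_kC_{2k}\cup C_3)}{C,\Gamma\vdash\kw{(co)fix}_m\langle\overline{f_k:t_k^\circ\df e_k^\circ}\rangle\gives C',\kw{(co)fix}_m\langle\overline{f_k:|t_k|^*\df e_k}\rangle\Rightarrow t_m}
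\end{mathpar}
\caption{Checking and inference for compound terms}\label{fig:algorithm}
\end{figure}

In \rn{a-(co)fix}, the function $\fn{stars}$ reduces a type far enough to expose its shape, and marks the positions that might preserve size.
\begin{itemize}
\item For a fixpoint it returns $\Pi\Delta.\,\Pi x{:}I^*\,\overline a.\,\Pi\Delta'.\,u$, with $I$ inductive and $\Delta$ of length $n_k-1$. If $u$ has the form $I\,\overline b$, its head is starred too.
\item For a cofixpoint it returns $\Pi\Delta.\,I^*\,\overline a$, with $I$ coinductive. Each type in $\Delta$ of the form $I\,\overline b$ has its head starred too.
\end{itemize}
The variables generated at these stars are the \emph{position variables} of $t_k$. The one at the displayed star is called $\tau_k$, and $\fn{shift}(t_k)$ adds $1$ to all of them. In~\cite{clb}, $C_3$ comes from comparing parts of $t_k$ with their shifts; for us it can be any constraint set. The loop and the erasure $|t_k|^*$ are defined next.

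Annotations enter an output term only at atoms, and no rule copies an output subterm into its output term twice. So we have:
\begin{enumerate}[label=(F)]
\item Each size in an output term is a variable generated for that occurrence alone.
\end{enumerate}

\subsection{RecCheck}

Given $\tau\in V$, the call $\RecCheck(K,\tau,V,W)$ sets $D=\bigsqcap V$ and enlarges the constraint set $K$ in steps.
\begin{enumerate}
\item Add $\tau\sub\beta$ for every $\beta\in D$.
\item Add $\infty\sub\beta$ for every $\beta$ on a cycle of negative weight. No edge is removed (A2).
\item Add $\infty\sub\beta$ for every $\beta\in\bigsqcup W\cap\bigsqcup D$.
\item If no variable of $D$ is reachable from $\infty$, return the enlarged set. Otherwise fail, reporting the variables of $V\setminus\{\tau\}$ that are reachable from $\infty$.
\end{enumerate}

$\RecCheckLoop(K)$ starts with $V_k$ the set of position variables of $t_k$. In each round it calls $\RecCheck(K,\tau_k,V_k,W)$ for every $k$, with the common set (A4)
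\[ W=\SV(\Gamma,\overline t,\overline e)\setminus\textstyle\bigcup_kV_k. \]
If a call fails and reports no variable, the loop fails. If it reports some, they are \emph{demoted}: each such $\beta$ leaves $V_k$, the constraint $\infty\sub\beta$ joins $K$ (A3), and a new round begins. Once all calls succeed, the loop returns the union of their results. For a cofixpoint it adds $\beta=\tau_m+h_K(\beta)$ for every $\beta\in V_m$ (A5); these heights are finite by Lemma~\ref{lem:rec}. The erasure $|t_k|^*$ has stars at the variables of the final $V_k$.

\subsection{Well-Formedness}

The substitution $\fn{solve}(C)$ sends the variables of infinite height to $\infty$ (A2). For each connected component of the graph on the remaining variables, it picks a fresh $\gamma$ and sends each $\beta$ in that component to $\gamma+h_C(\beta)$. These are the offsets that~\cite{clb} computes by shortest paths.

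The judgement $\Gamma_G^\circ\gives\Gamma_G$ treats the declarations in order, with empty $C$ and $\Gamma$. For each one it first infers $t^\circ\gives C_1,t\Rightarrow^*U$. An assumption becomes $(x:\rho t)$, where $\rho$ sends all variables of $C_1$ and $t$ to $\infty$ (A1). For a definition it also checks $e^\circ\Leftarrow t\gives C_2,e$. It then declares $x:\rho t\df\rho e$ with $\rho=\fn{solve}(C_1\cup C_2)$, binding all size variables.

\subsection{Metatheory}

We begin with three facts about constraints.

\begin{lemma}[Heights]\label{lem:height}
Let $h=h_C$.
\begin{enumerate}
\item $h(\beta)=\infty$ exactly when $\beta$ is reachable from $\infty$ or from a negative cycle.
\item If $C$ contains $s\sub\beta+n$ and $h(\beta)$ is finite, then $s=\alpha+m$ with $h(\alpha)+m\le h(\beta)+n$.
\item If $\rho\vDash C$, $h(\beta)$ is finite, and $s\sub\rho\alpha$ for all $\alpha\in\bigsqcap\{\beta\}$, then $s+h(\beta)\sub\rho\beta$.
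\end{enumerate}
\end{lemma}

\begin{lemma}[Soundness of \RecCheck]\label{lem:rec}
Suppose that the calls $\RecCheck(K,\tau_k,V_k,W)$ all succeed, and let $h=h_K$. Then $h$ is finite on each $V_k$, and $h(\tau_k)=0$. Moreover, if $\rho$ solves all their results and $\upsilon$ is any variable, there is a $\theta$ such that:
\begin{enumerate}
\item $\theta\vDash K$;
\item $\theta$ agrees with $\rho$ on $W$; and
\item $\theta\beta=\upsilon+h(\beta)$ and $\rho\tau_k+h(\beta)\sub\rho\beta$ for all $k$ and all $\beta\in V_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Correctness of solve]\label{lem:solve}
$\fn{solve}(C)\vDash C$.
\end{lemma}

The next lemma is all that we need to know about the calculus.

\begin{lemma}[Stability]\label{lem:stable}
Let $\Gamma_G$ be closed, and let $\Theta$ contain $\rho\Gamma$ as a subsequence.
\begin{enumerate}
\item If $t\rhd u$, $t\approx u$ or $t\le u$ holds in $\Gamma$, the same relation holds between $\rho t$ and $\rho u$ in $\Theta$.
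\item If $\Gamma\vdash t\preceq u\gives C$ and $\rho\vDash C$, then $\Theta\vdash\rho t\le\rho u$.
\item If $\Gamma\vdash e:t$ and $\WF(\Theta)$, then $\Theta\vdash\rho e:\rho t$.
\end{enumerate}
\end{lemma}

The main theorems concern the calculus and algorithm above, which include the changes of Section~\ref{sec:corrections}.

\begin{theorem}[Soundness of checking and inference]\label{thm:main}
Let $\Gamma_G$ be closed, and suppose that $\WF(\rho\Gamma)$ holds for every $\rho\vDash C$. If
\[ C,\Gamma\vdash e^\circ\Leftarrow t\gives C',e\qquad\text{or}\qquad C,\Gamma\vdash e^\circ\gives C',e\Rightarrow t, \]
then $\rho\Gamma\vdash\rho e:\rho t$ for every $\rho\vDash C\cup C'$.
\end{theorem}

The separate freshness hypothesis on definitions in~\cite{clb} is covered here by their binders. That paper also considers only solutions that map $\SV(C)$ to sizes with fresh variables. Every solution is an instance of such a one, so by Lemma~\ref{lem:stable} this makes no difference.

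\begin{theorem}[Soundness for programs]\label{thm:wf}
If $\Gamma_G^\circ\gives\Gamma_G$, then $\Gamma_G$ is closed and well formed.
\end{theorem}

Finally, we restore the premise $\Gamma\vdash u:U$ of \rn{conv}. The \emph{computed types} of a use of \rn{a-app} are $\Pi x{:}t.\,u$ and $t$. Those of a use of \rn{a-case} are $I^{\alpha+1}\,\overline p\,\overline a$, the motive type and the branch types. Call a run \emph{sorted} if, at each such use and for each $\rho$ solving its input and output constraints, the $\rho$-instances of the computed types have sorts in the $\rho$-instance of its environment.

\begin{corollary}[Soundness with the sort premise]\label{cor:sorted}
Read all typing judgements with the sort premise in \rn{conv}. Then Theorems~\ref{thm:main} and~\ref{thm:wf} hold for sorted runs, provided that for checking we consider only those $\rho$ for which $\rho t$ has a sort in $\rho\Gamma$.
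\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Ancestry of the Proof}

Sized types go back to Hughes, Pareto and Sabry~\cite{hps}, and the form of the fixpoint rule used here to Barthe et al.~\cite{lambdahat}. Barthe, Gr\'egoire and Pastawski introduced \RecCheck{} and proved it correct for a polymorphic calculus~\cite{fhat}, then carried inference over to CIC~\cite{cichat}. Sacchini treated streams~\cite{sacchini}. The calculus and algorithm above are those of Chan, Li and Bowman~\cite{clb}, apart from Section~\ref{sec:corrections}. The induction on runs and the passage to a second solution are also taken from this line of work.

What we add to~\cite{clb} is the three-region solution with its direct verification, the uniform treatment of mutual (co)fixpoints, and the corrections. We know the argument of~\cite{fhat} through its account in~\cite{clb}, and our comparison is with that account.

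\subsection{Constraints, Definitions and Coinduction}

Heights are the textbook solution of a system of difference constraints~\cite[\S24.4]{clrs}. For sizes, Blanqui~\cite{blanqui} proves that satisfiable constraints in the successor algebra have a smallest solution, computable in polynomial time. Lemma~\ref{lem:height} is an elementary fact of the same kind, and we claim no novelty for it. Treating generalized variables as bound follows Damas and Milner~\cite{dm}. Our last counterexample adapts the failure of subject reduction for cofixpoints observed by Gim\'enez and by Oury, which McBride analyses in~\cite{mcbride} and which~\cite{clb} also discusses.

\section{Perspectives}\label{sec:conclusion}

The reasoning about sizes in the soundness theorem is small. It comes down to one height function and one substitution.

Two questions remain. We do not know whether Theorem~\ref{thm:wf} holds with the sort premise for runs that are not sorted. We also prove nothing about completeness, and the corrections make the algorithm reject some inputs that it used to accept. Our counterexamples concern the rules in the arXiv text of~\cite{clb}. We have not examined its journal version or its Coq implementation.

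\begin{thebibliography}{99}
\bibitem{lambdahat} G.~Barthe, M.~J. Frade, E.~Gim\'enez, L.~Pinto and T.~Uustalu. Type-based termination of recursive definitions. \emph{Mathematical Structures in Computer Science} 14(1), 2004.
\bibitem{fhat} G.~Barthe, B.~Gr\'egoire and F.~Pastawski. Practical inference for type-based termination in a polymorphic setting. In \emph{TLCA}, 2005.
\bibitem{cichat} G.~Barthe, B.~Gr\'egoire and F.~Pastawski. CIC$\widehat{~}$: Type-based termination of recursive definitions in the Calculus of Inductive Constructions. In \emph{LPAR}, 2006.
\bibitem{blanqui} F.~Blanqui. Size-based termination of higher-order rewriting. \emph{Journal of Functional Programming} 28, 2018. arXiv:1802.06603.
\bibitem{cb} J.~Chan and W.~J. Bowman. Practical sized typing for Coq. Early version of arXiv:1912.05601, 2019.
\bibitem{clb} J.~Chan, Y.~Li and W.~J. Bowman. Is sized typing for Coq practical? Revised version of arXiv:1912.05601. Journal version in \emph{Journal of Functional Programming} 33, 2023.
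\bibitem{clrs} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest and C.~Stein. \emph{Introduction to Algorithms}, third edition. MIT Press, 2009.
\bibitem{dm} L.~Damas and R.~Milner. Principal type-schemes for functional programs. In \emph{POPL}, 1982.
\bibitem{hps} J.~Hughes, L.~Pareto and A.~Sabry. Proving the correctness of reactive systems using sized types. In \emph{POPL}, 1996.
\bibitem{mcbride} C.~McBride. Let's see how things unfold. In \emph{CALCO}, 2009.
\bibitem{sacchini} J.~L. Sacchini. Type-based productivity of stream definitions in the Calculus of Constructions. In \emph{LICS}, 2013.
\end{thebibliography}

\appendix

\section{Inference Soundness Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
(1) Repeating a negative cycle makes the weight of a walk arbitrarily small. If $\beta$ is reachable neither from $\infty$ nor from a negative cycle, then deleting a cycle from a walk to $\beta$ never increases its weight, so only the finitely many simple paths matter.

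(2) Since $\beta$ is not reachable from $\infty$, we have $s=\alpha+m$, and $\alpha$ is not reachable from $\infty$ either. A walk of weight $w$ to $\alpha$ extends to one of weight $w+n-m$ to $\beta$. So $-w+m\le h(\beta)+n$.

(3) Take a walk of weight $-h(\beta)$ from some $\alpha$ to $\beta$. Chaining its constraints gives $\rho\alpha+M\sub\rho\beta+N$, where $M$ and $N$ are the sums of the left and right offsets. Here $M=h(\beta)+N$. Use $s\sub\rho\alpha$ and cancel $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Taking closures in $K$, put $D_k=\bigsqcap V_k$, $D=\bigcup_kD_k$ and $E=\bigsqcup D$. The result of the $k$th call contains $K$, and in it no variable of $D_k$ is reachable from $\infty$. This has three consequences.
\begin{itemize}
\item $h$ is finite on $D_k$, by step~2 and Lemma~\ref{lem:height}(1).
\item $h(\tau_k)=0$. A negative walk to $\tau_k$ would start in $D_k$, so an edge from step~1 would close it. The closed walk would contain a negative cycle, and step~2 would make $\tau_k$ reachable from $\infty$.
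\item $W\cap D_k=\emptyset$, by step~3.
\end{itemize}
Define
\[
\theta\beta=\begin{cases}
\upsilon+h(\beta)&\text{if }\beta\in D,\\
\infty&\text{if }\beta\in E\setminus D,\\
\rho\beta&\text{if }\beta\notin E.
\end{cases}
\]

(1) Only the constraints $s\sub\beta+n$ of $K$ need checking. If $\beta\in D$, then Lemma~\ref{lem:height}(2) gives $s=\alpha+m$ with $h(\alpha)+m\le h(\beta)+n$, and $\alpha\in D$, so the constraint holds. If $\beta\in E\setminus D$, its right side becomes $\infty$. If $\beta\notin E$, then $s$ has no variable in $E$ either, so $\theta$ agrees on both sides with $\rho$, which solves $K$.

(2) Let $\beta\in W$, so that $\beta\notin D$. If $\beta\notin E$, then $\theta\beta=\rho\beta$ by definition. Otherwise step~3 of some call added $\infty\sub\beta$, and $\rho\beta=\infty=\theta\beta$.

(3) The equation holds because $V_k\subseteq D$. By step~1, $\rho\tau_k\sub\rho\alpha$ for all $\alpha\in D_k$, so Lemma~\ref{lem:height}(3) gives the inequality.
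\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Consider $s\sub\beta+n$ in $C$. If $h_C(\beta)=\infty$, its right side becomes $\infty$. Otherwise Lemma~\ref{lem:height}(2) shows that both sides get the same variable $\gamma$, with offsets in the required order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Size substitution preserves $\sub$, leaves $|t|$ unchanged, and commutes with term substitution and with the metafunctions. By~\eqref{eq:inst} and the closedness of $\Gamma_G$, it commutes with unfolding a definition. It therefore sends each instance of a reduction, convertibility or subtyping rule to an instance of the same rule, which proves~(1). Applied to the derivation built by $\preceq$, a solution also makes the recorded comparisons true, which proves~(2).

For~(3) we use induction on the derivation, for all $\Gamma_G$, $\rho$ and $\Theta$ at once. The same observations carry each rule over to $\Theta$, subject to three points.

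\emph{Environments.} When a premise extends $\Gamma$, other premises type the new declarations. The induction hypothesis transports these one at a time, so the matching extension of $\Theta$ is well formed. In \rn{def}, apply the induction hypothesis to the prefix of $\Theta$, or of $\Gamma_G$, that precedes $x$, and use~\eqref{eq:inst}.

\emph{Let expressions.} For the premise about $e_1$, override $\rho$ on $A$ by a renaming to fresh variables. This does not change $\rho\Gamma$, and it gives the side condition over $\Theta$.

\emph{(Co)fixpoints.} Use $\pi=\rho[\upsilon\mapsto\upsilon']$ for the premises, where $\upsilon'$ is fresh for $\rho$, $\Theta$ and the derivation. Then $\pi\Gamma=\rho\Gamma$ and $\pi e_k=\rho e_k$, and after applying $\pi$ the variable $\upsilon'$ occurs exactly where $\upsilon$ did. So the side conditions hold for $\upsilon'$, we have $|\pi t_k|^{\upsilon'}=|t_k|^\upsilon$, and the bodies get the types $(\pi t_k)[\upsilon'\df\upsilon'+1]$. The rule concludes with the type $(\pi t_m)[\upsilon'\df\rho s]=\rho(t_m[\upsilon\df s])$.
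\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $(C,\Gamma)$ \emph{good} if $\WF(\rho\Gamma)$ holds for every $\rho\vDash C$. We use induction on the run, for all solutions at once. The induction hypothesis extends to premises with $\Rightarrow^*$, by Lemma~\ref{lem:stable}(1) and \rn{conv}. Let $\rho\vDash C\cup C'$.

\medskip\noindent\emph{Atoms.} Except for a defined variable, the matching typing rule applies directly. For a definition $(x:t\df e)_A$, choose $A$ fresh for $\rho$. Well-formedness gives $\rho e:\rho t$ in the environment preceding $x$, in which no variable of $A$ is free. Lemma~\ref{lem:stable}(3) with the substitution $\rho\cdot\sigma$ gives the last premise of \rn{def}. So $x^{\rho\cdot\sigma}$ has type $(\rho\cdot\sigma)(\rho t)=\rho(\sigma t)$.

\medskip\noindent\rn{a-check}. Use the induction hypothesis, Lemma~\ref{lem:stable}(2) and \rn{conv}.

\medskip\noindent\rn{a-app}, \rn{a-case}. The induction hypotheses are the premises of \rn{app} and \rn{case}, with one adjustment. The type of the case target is raised from $\rho(I^s\,\overline p\,\overline a)$ to $\rho(I^{\alpha+1}\,\overline p\,\overline a)$ by \rn{conv}, which applies because $\rho\vDash C_0$.

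\medskip\noindent\rn{a-prod}, \rn{a-abs}. The first induction hypothesis shows that $(C\cup C_1,\Gamma(x:t))$ is good, so the second applies. Conclude by \rn{pi} or \rn{lam}, raising universes by \rn{conv} if necessary.

\medskip\noindent\rn{a-let}. By (F), $A$ is disjoint from $\SV(\Gamma)$. Let $\pi\vDash C\cup C_1\cup C_2$, and let $\pi'$ be $\pi$ overridden on $A$ by a renaming to fresh variables. Since $A$ is unconstrained, $\pi'$ is a solution too, and $\pi'\Gamma=\pi\Gamma$. The induction hypothesis gives $\pi\Gamma\vdash\pi'e_1:\pi't$, so $\pi(\Gamma(x:t\df e_1)_A)$ is well formed. The input of the last premise is therefore good. Take $\pi=\rho$, apply the last induction hypothesis, and conclude by \rn{let}.

\medskip\noindent\rn{a-(co)fix}. The induction hypotheses for the types, with Lemma~\ref{lem:stable}(3) for weakening, show that $(C_1,\Gamma\overline{(f:t)})$ is good. Let $K$, $V_k$ and $W$ be those of the last round of the loop, and let $h=h_K$. Choose $\upsilon$ outside the sizes $\rho\beta$ for $\beta\in W$, and take $\theta$ from Lemma~\ref{lem:rec}.

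By (F), $\SV(\Gamma,\overline e)\subseteq W$, so $\theta\Gamma=\rho\Gamma$ and $\theta e_k=\rho e_k$, and neither contains $\upsilon$. Since $K$ contains $C_1$ and every $C_{2k}$, the induction hypotheses at $\theta$ give
\[
\rho\Gamma\vdash\theta t_k:U_k
\qquad\text{and}\qquad
\rho\Gamma\,\overline{(f:\theta t)}\vdash\rho e_k:\theta(\fn{shift}(t_k)).
\]
Again by (F), $\upsilon$ occurs in $\theta t_k$ exactly at the stars that were not demoted, and $\theta\tau_k=\upsilon$. Hence $|\theta t_k|^\upsilon=|t_k|^*$. Apart from $\tau_k$, such a star heads the inductive result of a fixpoint or a coinductive argument of a cofixpoint, so $\theta t_k$ is admissible for $\upsilon$. Moreover,
\[ \theta(\fn{shift}(t_k))=(\theta t_k)[\upsilon\df\upsilon+1]. \]
Indeed, both sides have $\upsilon+h(\beta)+1$ at each $\beta\in V_k$. They have $\infty$ at each demoted variable, by (A3), and $\rho\beta$ at every other variable $\beta$.

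Rule \rn{(co)fix} with $s=\rho\tau_m$ now gives the $\rho$-instance of the output term the type $t'=(\theta t_m)[\upsilon\df\rho\tau_m]$. This is $\rho t_m$, except that each $\beta\in V_m$ carries $\rho\tau_m+h(\beta)$ in place of $\rho\beta$. For a cofixpoint these sizes are equal by (A5), so $t'=\rho t_m$. For a fixpoint they are equal at the recursive argument, since $h(\tau_m)=0$. The only other possible $\beta$ heads the inductive result, where $\rho\tau_m+h(\beta)\sub\rho\beta$. So $t'\le\rho t_m$, and \rn{conv} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wf}]
We use induction on the list of declarations. The substitution applied to the last one solves its constraints: for an assumption both sides of every constraint become $\infty$, and for a definition we have Lemma~\ref{lem:solve}. Theorem~\ref{thm:main}, with empty $C$ and $\Gamma$, then gives the judgement needed to extend the environment. The new declaration has no free size variable.
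\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sorted}]
Lemma~\ref{lem:stable} keeps its proof, since the induction hypothesis transports the extra premise. In \rn{a-case}, merge the two conversions of the target into one by transitivity. Each use of \rn{conv} in the last two proofs then has one of the following targets.
\begin{itemize}
\item A universe, which has a sort by \rn{univ}.
\item An instance of a computed type, which has a sort because the run is sorted.
\item The type $\rho t_m$ of a fixpoint, which has a sort by the induction hypothesis for $t_m$ at $\rho$.
\item The type in a checking judgement, which has a sort by the proviso.
\end{itemize}
It remains to meet the proviso wherever a checking premise is used. In \rn{a-app} and \rn{a-case} the type is a computed type. For local and global definitions it has a sort by the preceding premise, under the same substitution. In \rn{a-(co)fix} it is $(\theta t_k)[\upsilon\df\upsilon+1]$, which has a sort by Lemma~\ref{lem:stable}(3) because $\upsilon\notin\SV(\rho\Gamma)$.
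\end{proof}

\section{Counterexamples to the Printed Statements}\label{sec:counter}

These examples run the rules of~\cite{clb}, under the readings fixed in Section~\ref{sec:corrections}. They invert typing and subtyping in the usual way, using in particular that subtyping cannot change the domain of a function type. The first five apply with or without the sort premise. Nothing in Appendix~\ref{sec:proofs} depends on them.

\paragraph{Global assumptions (A1).}
Assume $z:\Nat$ and define $y:\Nat\df z$. The assumption receives a type $\Nat^\alpha$, and the definition produces $\alpha\sub\beta$. The solver sends both variables to a fresh $\gamma$, but does not update the assumption. The output then needs $z:\Nat^\gamma$, which fails.

\paragraph{Negative cycles (A2).}
Define $y:\Nat\df(\lambda X{:}\kw{Set}.\,\lambda g{:}X\to X.\,g)\ \Nat\ \kw S\ \kw O$. Let the declared type be $\Nat^\beta$ and the argument $\Nat^\alpha$. Checking $\kw S$ puts $\alpha$ on a negative cycle, and checking the result gives $\alpha\sub\beta$. The printed solver sends $\alpha$ to $\infty$, deletes this edge and leaves $\beta$ finite. The printed \RecCheck{} deletes such edges too.

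\paragraph{Demotion (A3).}
In the environment $(z:\Nat^\alpha)$, take $\kw{fix}\ f:\Nat\to\Nat\df\lambda n.\,\kw S\,z$. Its body is checked against $\Nat^{\tau+1}\to\Nat^{\tau'+1}$, which amounts to $\alpha\sub\tau'$. The first round demotes $\tau'$, and the second succeeds without constraining it further. Some solution sends both $\alpha$ and $\tau'$ to a variable $\gamma$. The inferred type then requires $\kw S\,z:\Nat^\gamma$ with $z:\Nat^\gamma$, which fails.

\paragraph{Mutual blocks (A4, T2).}
Take the block
\[ f:\Nat\to\Nat\to\Bool\df\lambda n.\,\lambda z.\,g\,z,\qquad g:\Nat\to\Bool\df\lambda n.\,\kw{true}, \]
with both functions recursive in their first argument. The printed check for $g$ does not protect the variables in the type of $f$, so the block is accepted. Sending all variables to $\infty$ gives $z$ the type $\Nat^\infty$, but inside the block $g$ needs an argument of finite size.

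With separate recursion variables, the printed typing rule does give $f$ the type $\Nat^\infty\to\Nat^{\upsilon_2}\to\Bool^\infty$, in which the variable of $g$ escapes. A definition of $f$ with this type is well formed, yet its instance $\upsilon_2\mapsto\infty$ is not typable. This is the reason for (T2).

\paragraph{Cofixpoints (A5).}
Let $\Conat$ be coinductive with a single constructor $\kw S:\Conat\to\Conat$, and take
\[ \kw{cofix}\ f:\Conat\to\Conat\to\Conat\df\lambda x.\,\lambda y.\,\kw S\,(f\,x\,y). \]
All three stars survive, and the constraints only put the size of the result below the sizes of the arguments. So $\Conat^\infty\to\Conat^\gamma\to\Conat^\gamma$ is an inferred type. In every derivable type of this shape, however, the two argument sizes are both finite or both infinite.

\paragraph{The sort premise (T1).}
Suppose that \rn{conv} has its sort premise. The algorithm checks $\kw{Prop}$ against the ill-typed term $(\lambda x{:}\kw{Prop}.\,\kw{Type}_1)\,(\kw{Prop}\ \kw{Prop})$, which is then not a type of $\kw{Prop}$.

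Inference fails as well. Take all sizes to be $\infty$, let $\omega=\kw{cofix}\ w:\Conat\df\kw S\,w$, and let $\kw{Box}\,X$ have one constructor $\kw{box}:X\to\kw{Box}\,X$, whose parameter we omit. Assume
\[ P:\Conat\to\kw{Set},\qquad p:\Pi n{:}\Conat.\,P\,(\kw S\,n),\qquad Q:P\,\omega\to\kw{Set},\qquad f:T, \]
where
\begin{align*}
b&=\kw{case}_{\lambda n.\,\kw{Box}\,(P\,n)}\ \omega\ \kw{of}\ \langle\kw S\Rightarrow\lambda n.\,\kw{box}\,(p\,n)\rangle,\\
T&=\kw{case}_{\lambda x.\,\kw{Set}}\ b\ \kw{of}\ \langle\kw{box}\Rightarrow\lambda y.\,\Nat\to Q\,y\rangle.
\end{align*}
This environment is well formed, since $b:\kw{Box}\,(P\,\omega)$. The weak head normal form of $T$ is $\Nat\to Q\,(p\,\omega)$, so the algorithm infers $Q\,(p\,\omega)$ for $f\,\kw O$. But $p\,\omega$ has type $P\,(\kw S\,\omega)$, which is not convertible to $P\,\omega$. Thus $Q\,(p\,\omega)$ has no sort, and neither it nor a function type ending in it can be the target of \rn{conv}. The inferred judgement is therefore not derivable. None of (A1)--(A5) affects these two runs.

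\end{document}
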